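\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Eup}{\mathcal{E}_{\mu}}
\newcommand{\Ecal}{\mathcal{E}^{\mathrm{cal}}_{\mu}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{The range of the filter under uncertainty in observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the set of posteriors of a Kalman-Bucy model whose
observation drift is known up to an adapted error of size at most $\mu>0$. The
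coefficients are constant, the observation is scalar and the horizon is fixed.
Under continuous observation, every nontrivial event concerning the signal has
lower posterior probability $0$ and upper posterior probability $1$. Under
sampling with step $h$, the interval of posterior means has half-width
$(\kappa+o(1))h^{-1/4}$, and we compute $\kappa$ from the Riccati equation. If
the error is a time-independent Borel function of the measured quantity, the
outcome depends on the relative degree $r$ of the system. The posterior means
are bounded for all $\mu$ when $r=1$, for small but not for large $\mu$ when
$r=2$, and for no $\mu>0$ when $3\le r<\infty$.

\section{Introduction}

Fix $T>0$, and let $W$ and $v$ be independent standard Brownian motions, of
dimensions $d$ and $1$, under a probability measure $P$. A signal
$x_t\in\mathbb{R}^n$ and a scalar observation $m_t$ are given by
\begin{equation}
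\left\{
\begin{array}{ll}
dx_t=Fx_t\,dt+B\,dW_t, & x(0)=x_0,\\
dm_t=Gx_t\,dt+dv_t, & m(0)=0,
\end{array}
\right. \label{model}
\end{equation}
where $F,B,G$ and $x_0$ are constant. We call $y_t=Gx_t$ the measured quantity
and write $\Z=\sigma\{m_t;\,t\le T\}$. Kalman and Bucy \cite{KB} computed the
filter $\bar{x}_T=E[x_T|\Z]$.

In 2019, Ji, Kong and Sun \cite{JKS} placed the drift ambiguity of Chen and
Epstein \cite{CE} in the observation equation. Under each of their priors
$P^\theta$ the signal keeps its law, while
\begin{equation}
dm_t=(Gx_t+\theta_t)\,dt+dv^\theta_t,\qquad |\theta_t|\le\mu. \label{amb}
\end{equation}
Here $v^\theta$ is a $P^\theta$-Brownian motion, and $\theta$ is adapted to
both noises. They showed that a worst-case prior $P^{\theta^*}$ exists and that
the minimax estimator is the filter under this prior. If $\theta^*$ is adapted
to the observation, their Corollary 3.5 puts this filter within $O(\mu)$ of
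$\bar{x}_T$. Related minimax problems are treated in \cite{JKS2} for ambiguity
in the signal, in \cite{JKSZ} for convex operators, and in \cite{ZX} for
nonlinear models.

The minimax estimator is one member of the family of filters
$E_{P^\theta}[x_T|\Z]$. In this paper we ask how large the family is. How far
can two observers disagree if they see the same data, agree on the law of the
signal, and both believe that the sensor is accurate to within $\mu$? The
quantity to be found is
\begin{equation}
\esssup_{\theta}E_{P^\theta}[c^\intercal x_T\,|\,\text{data}],\qquad
c\in\mathbb{R}^n. \label{question}
\end{equation}

It is known that conditioning can enlarge a set of probabilities. Seidenfeld
and Wasserman \cite{SW} call this dilation. Owhadi, Scovel and Sullivan
\cite{OSS} proved that posterior bounds over total variation or Prokhorov
neighborhoods become trivial when the data are resolved finely enough. Their
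perturbations can delete the mass near the observed data, which the causal and
mutually equivalent priors \eqref{amb} cannot do. Diehl, Friz and Gassiat
\cite{DFG} noticed that a pathwise control problem degenerates when the control
can follow the signs of the increments of the driving path. Allan and Cohen
\cite{AC2}, continuing \cite{AC1}, met this degeneracy for linear filters with
uncertain parameters and removed it by penalizing the variation of the
parameters. In another direction, the nonlinear filter is continuous in
probability with respect to the model \cite{BKK}. For regular sensor functions
it is also continuous in the observation path or its rough path lift
\cite{Clark,CDFO,BFLZ}.

We prove three results for model \eqref{model}--\eqref{amb}. The first is that,
under continuous observation, the posterior probability of any nontrivial event
of the signal has lower bound $0$ and upper bound $1$ (Theorem \ref{T1}). This
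is a result of the type of \cite{OSS}, obtained from the sign-matching
mechanism of \cite{DFG,AC2}.

The second gives the exact rate of the degeneration. If $m$ is sampled with
step $h$, then \eqref{question} is almost surely $(\kappa+o(1))h^{-1/4}$, where
\[
\kappa=\Big(\frac{128}{\pi}\Big)^{1/4}\sqrt{\mu}\int_0^T\sqrt{\hat\alpha'(s)}\,ds
\]
and $\hat\alpha$ is the least concave majorant of the Kalman-Bucy error
variance of $c^\intercal x_s$ (Theorem \ref{T2}).

The third concerns calibration errors $\theta_t=\vartheta(y_t)$, where
$\vartheta$ is any Borel function bounded by $\mu$. Such an error has no access
to the time, but it may use the signal as a clock. Whether this succeeds
depends on the relative degree $r$, the least integer with $GF^{r-1}B\neq0$,
which we assume finite. There is a nonrandom critical level $\mu_c$ with
\[
\mu_c=\infty\ \ (r=1),\qquad 0<\mu_c<\infty\ \ (r=2),\qquad \mu_c=0\ \ (r\ge3).
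\]
Below $\mu_c$, all the filters are within $\Xi\|\vartheta\|_\infty$ of
$\bar{x}_T$, for a single finite random variable $\Xi$ and with no regularity
of $\vartheta$. Above $\mu_c$, the posterior means of $\sup_t|x_t|$ are
unbounded. Those of $y_T$ are unbounded too if $r\ge3$, or if $r=2$ and $\mu$
is large (Theorem \ref{T3}). We know of no earlier counterpart of the second
and third results.

Section 2 states the problem and the facts that we quote. Section 3 proves the
three theorems and specializes them to the usual tracking models.

\section{Problem formulation}

Let $\{\F_t\}$ be the augmented filtration of $(W,v)$. For $\mu>0$, let
$\Theta_\mu$ be the set of progressively measurable processes with
$|\theta_t|\le\mu$, and put
\[
\frac{dP^\theta}{dP}=L^\theta=\exp\Big(\int_0^T\theta_t\,dv_t-\frac12\int_0^T\theta_t^2\,dt\Big).
\]
We write $E$ and $E_\theta$ for the expectations under $P$ and $P^\theta$. When
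$\theta_t=\vartheta(y_t)$ for a Borel function $\vartheta$, we write
$L^\vartheta$ and $E_\vartheta$. For $\xi\in L^2(P)$ and a $\sigma$-field $\G$,
define the conditional sublinear operators
\[
\Eup(\xi|\G)=\esssup_{\theta\in\Theta_\mu}E_\theta[\xi|\G],\qquad
\Ecal(\xi|\G)=\esssup_{\|\vartheta\|_\infty\le\mu}E_\vartheta[\xi|\G].
\]
The interval of posterior means of $\xi$ is $[-\Eup(-\xi|\G),\Eup(\xi|\G)]$.
The data $\G$ will be either $\Z$ or
\[
\Z^N=\sigma\{m_{kh};\,1\le k\le N\},\qquad h=T/N.
\]
The error covariance $\Pi_t$ of the Kalman-Bucy filter solves
\begin{equation}
\dot\Pi_t=F\Pi_t+\Pi_tF^\intercal-\Pi_tG^\intercal G\Pi_t+BB^\intercal,\qquad\Pi_0=0.
\label{riccati}
\end{equation}
We put $\|x\|_T=\sup_{t\le T}|x_t|$. The letter $C$ denotes a finite constant,
and $\Xi$ an almost surely finite $\Z$-measurable random variable. Both may
change from line to line, and neither depends on $\theta$ or $\vartheta$.

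Let $P^0$ be the usual reference measure, under which $(W,m)$ is a standard
Brownian motion. It is equivalent to $P$, with
\[
\frac{dP}{dP^0}=\Lambda=\exp\Big(\int_0^Ty_t\,dm_t-\frac12\int_0^Ty_t^2\,dt\Big).
\]

We use four facts about Gaussian measures. The first three are standard (see
Bogachev \cite{Bog}), and the last is due to Khoshnevisan and Shi \cite{KS}.
\begin{itemize}
\item[(G1)] If $\xi$ is the a.s. finite supremum of countably many centered,
jointly Gaussian variables of variance at most $s^2$, then
$P(|\xi-E\xi|>z)\le2e^{-z^2/(2s^2)}$. In particular
$E\exp(a\|x\|_T^2)<\infty$ for small $a>0$.
\item[(G2)] If $\Gamma=-\Gamma$ is a Borel set of paths and $g\in L^2[0,T]$,
then $P(W-\int_0^\cdot g\,dt\in\Gamma)\ge e^{-\|g\|_2^2/2}P(W\in\Gamma)$.
\item[(G3)] A measurable function on Wiener space which is a.s. invariant under
each Cameron-Martin shift is a.s. constant.
\item[(G4)] For a scalar Brownian motion $\beta$ and all small $\rho>0$,
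$P(\|\int_0^\cdot\beta_t\,dt\|_T\le\rho)\ge\exp(-C\rho^{-2/3})$.
\end{itemize}

\noindent\textbf{Remark 2.1.} As always in Bayesian sensitivity analysis, the
prior which nearly attains the essential supremum depends on the data. Each
single $\theta$ is nonanticipating.

\section{Main results}

We begin with continuous observation. The first lemma compares the nominal
posterior with the law of the signal.

\begin{lemma}\label{L1}
There are $q>1$ and $\Xi$ such that, for all $\xi\ge0$ and all $A\in\sigma(W)$,
\[
E[\xi|\Z]\le\Xi\,E^0[\xi^2|\Z]^{1/2},\qquad P(A)^q\le\Xi\,P(A|\Z).
\]
\end{lemma}

\begin{proof}
Under $P^0$ and given $m$, the variable $\int y\,dm=y_Tm_T-\int m\,dy$ is
Gaussian. Hence $E^0[\Lambda^2|\Z]<\infty$, and the first bound follows from
the Bayes formula and the Cauchy-Schwarz inequality. By (G1),
$E^0\Lambda^{-a}=E\exp(\frac{a^2+a}{2}\int y^2dt)$ is finite for some $a>0$.
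With $q=1+1/a$, H\"older's inequality gives
\[
P(A)^q=E^0[\one_A|\Z]^q\le E^0[\one_A\Lambda|\Z]\,E^0[\Lambda^{-a}|\Z]^{q-1},
\]
which is the second bound.
\end{proof}

All our constructions for continuous observation use the following device.
Divide the window $(T-\epsilon,T]$ into $N$ consecutive cells $I_1,\dots,I_N$
of length $\delta=\epsilon/N$, and put $\ell=\mu N\sqrt\delta$. A \emph{clock}
is a process $\iota_t\in\{0,1,\dots,N\}$, $t\in[0,T]$, which is progressively
measurable for the filtration of $W$. For $s\in\{-1,1\}^N$ set $s_0=0$ and
$\theta^s_t=\mu s_{\iota_t}$. Let
\[
A=\{\text{for each $i$, $\iota_t=i$ on at least $3/4$ of $I_i$}\},\qquad
H=\Big\{\int_{T-\epsilon}^T\iota_t\,dt>0\Big\}.
\]

\begin{lemma}\label{L2}
Consider a sequence of windows, clocks and events $D$ such that $\ell\to\infty$
and, eventually,
\begin{equation}
P(A)\ge e^{-\ell/(12q)},\qquad P(H\cap D)\le e^{-2\ell}. \label{clock}
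\end{equation}
Then $\min_sE_{\theta^s}[(1+|x_T|)\one_D|\Z]\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the increment of $m$ over $I_i$, and let
$S=(\sgn\Delta_i)_{i\le N}$. Put $\theta=\theta^S$,
$L=\sum_s\one_{\{S=s\}}L^{\theta^s}$ and $\xi=1+|x_T|$. Since $S$ is
$\Z$-measurable, the minimum is at most $E[L\xi\one_D|\Z]/E[L|\Z]$.

Let $\bar\theta$ equal the average $\bar\theta_i$ of $\theta$ on each cell
$I_i$, and vanish outside the window. Write $L=e^JU$, where
\[
J=\sum_i\bar\theta_i\Delta_i,\qquad
\log U=\int_0^T(\theta-\bar\theta)\,dv-\int_0^T\bar\theta y\,dt-\frac12\int_0^T\theta^2dt.
\]
For fixed $s$ and given $W$, the integral $\int(\theta^s-\bar\theta^s)dv$ is
centered Gaussian with variance at most $\mu^2T$. It is uncorrelated with the
increments of $v$ over the cells, so it is conditionally independent of $S$.
Therefore $EU^p$ is bounded along the sequence, for every real $p$.

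Put $V=\mu\sum_i|\Delta_i|$. Then $J\le V$ everywhere, $J\ge V/2$ on $A$, and
$J=0$ outside $H$. Since $\ell\to\infty$, we have $N\to\infty$, and
$V/\ell\to\sqrt{2/\pi}$ in probability by the law of large numbers. So the
event $\{2\ell/3\le V\le\ell\}\in\Z$ has probability tending to one. On it, the
Cauchy-Schwarz inequality, Lemma \ref{L1} and \eqref{clock} give
\[
E[L|\Z]\ge e^{\ell/3}\frac{P(A|\Z)^2}{E[U^{-1}|\Z]}\ge\frac{e^{\ell/6}}{\Xi^2E[U^{-1}|\Z]},
\qquad
E[L\xi\one_D|\Z]\le E[U\xi(1+e^\ell\one_{H\cap D})|\Z].
\]
The last variable has expectation at most $2\|U\xi\|_{L^2}$, which is bounded.
Hence the ratio tends to zero in probability.
\end{proof}

\begin{theorem}\label{T1}
Let $\mu>0$. For every $\Gamma\in\sigma(W)$ with $P(\Gamma)>0$, we have
$\Eup(\one_\Gamma|\Z)=1$ a.s. If $c^\intercal x_T$ is not deterministic, then
$\Eup(\pm c^\intercal x_T|\Z)=+\infty$ a.s.
\end{theorem}

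\begin{proof}
Let $\epsilon=T/j$ and $H_j=\{P(\Gamma|W_t,\,t\le T-\epsilon)>1/2\}$. By
martingale convergence, $P(H_j\triangle\Gamma)\to0$. Choose integers
$n_j\to\infty$ so slowly that
$P(H_j\setminus\Gamma)\le\exp(-2\mu\sqrt{Tn_j})$ eventually. Take $N=jn_j$, so
that $\ell=\mu\sqrt{Tn_j}$. Let $\iota_t=i\one_{H_j}$ on $I_i$, and $\iota_t=0$
before the window. Then $A=H=H_j$, and Lemma \ref{L2} applies with
$D=\Gamma^c$. This proves the first claim. For the second, take
$\Gamma=\{\pm c^\intercal x_T>a\}$ with $a>0$ arbitrary, and use
$\pm c^\intercal x_T\ge a-(a+|c||x_T|)\one_D$.
\end{proof}

\noindent\textbf{Remark 3.1.} Nothing similar happens for the signal ambiguity
of \cite{JKS2}, where $L^\theta$ is the stochastic exponential of
$\int\theta^\intercal dW$. Since $W$ is a $P^0$-Brownian motion for
$\F_t\vee\Z$, we then have $E^0[(L^\theta)^{\pm4}|\Z]\le C$. Lemma \ref{L1}
gives $E[(L^\theta)^{\pm2}|\Z]\le\Xi$, so the posterior means are bounded.
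\medskip

We turn to sampled observation. Put
\[
\lambda=h^{-1/2},\qquad\gamma=\mu\sqrt{8/\pi},\qquad\G_t=\F_t\vee\Z^N.
\]
We shall often use the following consequence of the Borel-Cantelli lemma: a
sequence of nonnegative variables, indexed by $N$ and with bounded
expectations, is a.s. eventually at most $N^2=e^{o(\lambda)}$. The drift in the
next lemma is that of the theory of initial enlargement \cite{Jacod}; we verify
its properties directly.

\begin{lemma}\label{L3}
There is a $\G_t$-predictable process $b$ such that
$\tilde v=v-\int_0^\cdot b\,dt$ is a $\G_t$-Brownian motion and, for all $p>0$
and $0\le s<t\le T$,
\begin{equation}
\sup_NE\exp\Big(p\,\Big|\mu\int_s^t|b_u|\,du-\gamma\lambda(t-s)\Big|\Big)<\infty.
\label{conc}
\end{equation}
\end{lemma}

\begin{proof}
Let $(k-1)h<t<kh$ and $\tau=kh-t$. Let $\Delta$ be the vector of increments of
$m$ over the sampling intervals $k,\dots,N$, let
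$\rho_t=\Delta-E[\Delta|\F_t]$, and let $\Sigma_t$ be the covariance of
$\rho_t$. Define $b_t=e_1^\intercal\Sigma_t^{-1}\rho_t$, where $e_1$ is the
first unit vector, and set $b=0$ at the sampling times.

The contributions of $v$ and $W$ to $\rho_t$ are independent. Hence
$\Sigma_t\ge\mathrm{diag}(\tau,h,\dots,h)$ and
$(\Sigma_t)_{11}\le\tau+C\tau^3$, so that
\[
(\tau+C\tau^3)^{-1}\le Eb_t^2=(\Sigma_t^{-1})_{11}\le\tau^{-1}.
\]
Thus $E|b_t|=\sqrt{2/(\pi\tau)}\,(1+O(h^2))$, and integration gives
$\mu E\int_s^t|b|\,du=\gamma\lambda(t-s)+O(\sqrt h)$ for any $s<t$.

Now let $s<t$ lie in the $k$th interval. The centered Gaussian variable
$\tilde v_t-\tilde v_s$ is uncorrelated with the path of $(W,v)$ on $[0,s]$. It
is also uncorrelated with $\Delta$, because
$\mathrm{Cov}(v_t-v_s,\Delta)=(t-s)e_1^\intercal$ and
$\mathrm{Cov}(b_u,\Delta)=e_1^\intercal$. So it is independent of $\G_s$. By
L\'evy's theorem, $\tilde v$ is a $\G_t$-Brownian motion.

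Finally, $\int_s^t|b|\,du$ is the supremum of
$\int_s^tgb\,du=\int_s^tg\,dv-\int_s^tg\,d\tilde v$ over countably many
deterministic step functions with $|g|\le1$. These variables have variance at
most $4T$, so (G1) gives \eqref{conc}.
\end{proof}

Let $\Theta^N$ be the set of $\G_t$-predictable processes bounded by $\mu$. Up
to $dt\otimes dP$-null sets, it contains $\Theta_\mu$. For $\theta\in\Theta^N$,
let $\tilde L_{s,t}$ be the stochastic exponential of $\int_s^t\theta\,d\tilde v$,
and put
\[
L_{s,t}=\tilde L_{s,t}\exp\Big(\int_s^t\theta b\,du\Big),\qquad
\nu^\theta(\xi)=\frac{E[L_{0,T}\,\xi|\G_0]}{E[L_{0,T}|\G_0]}.
\]
For every real $p$ we have $E[\tilde L_{s,t}^p|\G_s]\le C_p$, uniformly in
$\theta$ and $N$. Moreover
\begin{equation}
\Eup(\xi|\Z^N)=\esssup_{\theta\in\Theta^N}\nu^\theta(\xi),\qquad\xi\in L^2(P).
\label{enlarge}
\end{equation}
Indeed, $\nu^\theta(\xi)=E_\theta[\xi|\Z^N]$ for $\theta\in\Theta_\mu$. Hence
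$\nu^\theta(\xi)\le\Eup(\xi|\Z^N)$ whenever $\theta=\sum_i\one_{Z_i}\theta^i$,
with $(Z_i)$ a finite partition in $\Z^N$ and $\theta^i\in\Theta_\mu$. By the
monotone class theorem, such processes are dense in $\Theta^N$ for convergence
in $dt\otimes dP$-measure. Along a convergent sequence, $L_{0,T}$ converges in
probability and is bounded in every $L^p$, so it converges in $L^2$. This
proves \eqref{enlarge}.

Fix an integer $K$ and put $s_j=jT/K$. These times will be counted backwards
from $T$. By \eqref{conc}, each moment of
\[
R=\exp\sum_{i=1}^K\Big|\mu\int_{T-s_i}^{T-s_{i-1}}|b|\,du-\gamma\lambda T/K\Big|
\]
is bounded in $N$. The next lemma expresses causality: an event which is
decided during the last $s_j$ units of time can be favored only during that
time.

\begin{lemma}\label{L4}
Let $1\le j\le K$ and $0<\eta<1$. There are events $\Omega_N\in\G_0$, a.s.
occurring for all large $N$, such that
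\[
\nu^\theta(D)\le e^{(2\gamma s_j+\eta)\lambda}P(D)^{1-\eta}\quad\text{a.s. on }\Omega_N
\]
for all $\theta\in\Theta^N$ and all events $D$ independent of $\G_{T-s_j}$.
\end{lemma}

\begin{proof}
Put $t=T-s_j$ and $Y=E[R^{2/\eta}|\G_t]^{\eta/2}$. We have
$|\int_t^T\theta b\,du|\le\gamma\lambda s_j+\log R$. The inequalities of
H\"older and Jensen give
\begin{align*}
E[L_{t,T}\one_D|\G_t]&\le Ce^{\gamma\lambda s_j}P(D)^{1-\eta}\,Y,\\
E[L_{t,T}|\G_t]&\ge\exp E[\log L_{t,T}|\G_t]\ge C^{-1}e^{-\gamma\lambda s_j}Y^{-1}.
\end{align*}
Combining these bounds, multiplying by $L_{0,t}$ and conditioning on $\G_0$, we
get
\[
\nu^\theta(D)\le Ce^{2\gamma\lambda s_j}P(D)^{1-\eta}\,\nu^\theta(Y^2).
\]
The same inequalities at time $0$ give, for every $k\ge1$,
\[
\nu^\theta(Y^2)^k\le\nu^\theta(Y^{2k})\le Ce^{2\gamma\lambda T}\,
E[R^2Y^{4k}|\G_0]^{1/2}E[R|\G_0].
\]
The product of the last two factors does not depend on $\theta$ and has bounded
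expectation. Choose $k>2\gamma T/\eta$. For large $N$, we may take for
$\Omega_N$ the event that this product is at most $N^2$.
\end{proof}

\begin{theorem}\label{T2}
Let $\mu>0$, $c\in\mathbb{R}^n$ and $\alpha(s)=c^\intercal\Pi_sc$. Let
$\hat\alpha$ be the least concave majorant of $\alpha$ on $[0,T]$. Then, with
$h=T/N$,
\[
\lim_{N\to\infty}h^{1/4}\,\Eup(\pm c^\intercal x_T|\Z^N)=\kappa:=
\Big(\frac{128}{\pi}\Big)^{1/4}\sqrt\mu\int_0^T\sqrt{\hat\alpha'(s)}\,ds\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
It suffices to treat the sign $+$. Note that
$\kappa=2\sqrt\gamma\int_0^T\sqrt{\hat\alpha'}\,ds$. Fix $0<\epsilon<1$ and
$K>1/\epsilon$.

\emph{Step 1: reduction to independent Gaussian variables.} The martingale
$M_t=E[c^\intercal x_T|\G_t]$ is Gaussian, and its increments after time $t$
are independent of $\G_t$. The variable $E[c^\intercal x_T|\F_t\vee\Z]$ is
given by the Kalman-Bucy filter restarted from $x_t$. Its error variance is
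$\alpha(T-t)$, and it is a linear function of $x_t$ plus the integral of a
continuous kernel against $dm$ over $[t,T]$. The Riemann sums of this integral
along the sampling grid are $\G_t$-measurable and converge in $L^2$. Therefore
$E(M_T-M_t)^2\to\alpha(T-t)$. In particular, $\alpha$ is nondecreasing.

Write $M_{T-s_{i-1}}-M_{T-s_i}=\sigma_i\zeta_i$, where $\sigma_i\ge0$ and
$\zeta_i$ is standard normal, except that $\zeta_i=0$ if $\sigma_i=0$. Then
$\sigma_i^2\to a_i:=\alpha(s_i)-\alpha(s_{i-1})$. The variable $M_0$ is
$\G_0$-measurable and Gaussian with bounded mean and variance, so
$M_0=o(\sqrt\lambda)$ a.s. By \eqref{enlarge}, we must show that
$\esssup_\theta\nu^\theta(X)\to\kappa$, where
\[
X=\lambda^{-1/2}\sum_{i=1}^K\sigma_i\zeta_i.
\]
The sum $Q_j=\sum_{i\le j}\zeta_i^2$ is independent of $\G_{T-s_j}$, and
$P(Q_j>z)\le C_\eta e^{-(1-\eta)z/2}$. Let
\[
\Gamma=\{Q_j\le(4\gamma s_j+\epsilon)\lambda\ \text{ for all }j\le K\}.
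\]
Lemma \ref{L4}, with $D=\{Q_j>z\}$ and $\eta$ small, shows that a.s.
\begin{equation}
\esssup_\theta\nu^\theta(\Gamma^c)\to0,\qquad\esssup_\theta\nu^\theta(X^2)=O(1).
\label{good}
\end{equation}
So events whose $\nu^\theta$-probability tends to zero do not affect the limit
of $\nu^\theta(X)$.

\emph{Step 2: the majorant.} The left derivative $\hat\alpha'$ is bounded,
nonnegative and nonincreasing. The function $\hat\alpha-\alpha$ is Lipschitz,
nonnegative, and zero at $0$ and $T$. Its derivative vanishes a.e. on its zero
set, and $\hat\alpha'$ is constant on each component of the complement. Hence,
for bounded Borel $\phi\ge0$,
\[
\int_0^s\phi(\hat\alpha')(\hat\alpha'-\alpha')\,du=\phi(\hat\alpha'(s))\,(\hat\alpha-\alpha)(s)\ge0,
\]
with equality at $s=T$. For $w=\sqrt{\hat\alpha'}+\epsilon$, it follows that
\begin{equation}
\int_0^s\frac{\alpha'}{w^2}\,du\le s,\qquad
\int_0^T\frac{\alpha'}{w}\,du=\int_0^T\frac{\hat\alpha'}{w}\,du
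\ \xrightarrow[\epsilon\to0]{}\ \int_0^T\sqrt{\hat\alpha'}\,du. \label{hull}
\end{equation}

\emph{Step 3: upper bound.} The numbers $w_i=w(s_i)$ are nonincreasing.
Summation by parts shows that, on $\Gamma$,
\[
X\le\sum_i\Big(\frac{\sqrt\gamma\,\sigma_i^2}{w_i}+\frac{w_i\zeta_i^2}{4\sqrt\gamma\,\lambda}\Big)
\le\sqrt\gamma\sum_i\Big(\frac{\sigma_i^2}{w_i}+\frac{w_iT}{K}\Big)+\frac{\epsilon w_1}{4\sqrt\gamma}.
\]
Let $N\to\infty$, then $K\to\infty$, then $\epsilon\to0$. By \eqref{good} and
\eqref{hull}, $\limsup_N\esssup_\theta\nu^\theta(X)\le\kappa$.

\emph{Step 4: lower bound.} Put
\[
u_i=2\sqrt\gamma\,(1-\epsilon)\Big(\int_{s_{i-1}}^{s_i}\frac{\alpha'}{w^2}\,du\Big)^{1/2}.
\]
By \eqref{hull} and the Cauchy-Schwarz inequality,
\begin{equation}
\sum_{i\le j}u_i^2\le4\gamma(1-\epsilon)^2s_j,\qquad
\sum_{i\le K}\sqrt{a_i}\,u_i\ge2\sqrt\gamma\,(1-\epsilon)\int_0^T\frac{\alpha'}{w}\,du.
\label{ui}
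\end{equation}
Let $I=\{i:\,1/\epsilon<i\le K,\ a_i>0\}$, and take $N$ so large that
$\sigma_i>0$ for $i\in I$. Say that test $i\in I$ is passed if
$\zeta_i\ge u_i\sqrt\lambda$. Its outcome is known at time $T-s_{i-1}$, so the
tests occur in decreasing order of $i$. Define $\theta\in\Theta^N$ to be
$\mu\sgn b$ until a test is failed, and $-\mu\sgn b$ afterwards.

Let $D_0$ be the event that all tests are passed. For $j\in I$, let $D_j$ be
the event that test $j$ is the first to fail. These events are independent of
$\G_0$, and
\begin{align*}
L_{0,T}&\ge\tilde L_{0,T}R^{-1}e^{\gamma\lambda T}\ \text{ on }D_0, &
\log P(D_0)&=-\frac\lambda2\sum_{i\in I}u_i^2+o(\lambda),\\
L_{0,T}&\le\tilde L_{0,T}R\,e^{\gamma\lambda(T-2s_{j-1})}\ \text{ on }D_j, &
\log P(D_j)&\le-\frac\lambda2\sum_{i\in I,\,i>j}u_i^2.
\end{align*}
For $0<\eta<1$, H\"older's inequality gives
\begin{align*}
E[\tilde L_{0,T}R^{-1}\one_{D_0}|\G_0]&\ge P(D_0)^{1+\eta}\,E[(R/\tilde L_{0,T})^{1/\eta}|\G_0]^{-\eta},\\
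E[\tilde L_{0,T}R\,\one_{D_j}|\G_0]&\le P(D_j)^{1-\eta}\,E[(R\tilde L_{0,T})^{1/\eta}|\G_0]^{\eta}.
\end{align*}
The conditional moments on the right have bounded expectations. Since $\eta$ is
arbitrary, we obtain a.s.
\[
\limsup_N\frac1\lambda\log\nu^\theta(D_j)\le\frac12\sum_{i\le j}u_i^2-2\gamma s_{j-1}<0.
\]
The last inequality uses \eqref{ui} and $s_{j-1}>(1-\epsilon)s_j$, which holds
because $j>1/\epsilon$. Thus $\nu^\theta(D_0\cap\Gamma)\to1$. On
$D_0\cap\Gamma$,
\[
X\ge\sum_{i\in I}\sigma_iu_i-\Big((4\gamma T+1)\sum_{i\notin I}\sigma_i^2\Big)^{1/2}.
\]
Since $\sum_{i\notin I}a_i\le\alpha(T/(\epsilon K))$, it follows from
\eqref{good} and \eqref{ui} that
\[
\liminf_N\nu^\theta(X)\ge2\sqrt\gamma\,(1-\epsilon)\int_0^T\frac{\alpha'}{w}\,du
-2\Big((4\gamma T+1)\,\alpha\Big(\frac{T}{\epsilon K}\Big)\Big)^{1/2}.
\]
Let $K\to\infty$ and then $\epsilon\to0$.
\end{proof}

\noindent\textbf{Remark 3.2.} The functional $\int\sqrt{\hat\alpha'}\,ds$, and
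the deterministic optimization behind it, are familiar from the ground state of
the continuous random energy model (Bovier and Kurkova \cite{BK}). There the
nested constraints come from the size of a tree. Here they come from causality,
and they are counted from the terminal time.
\medskip

It remains to treat calibration errors. From now on we assume that
\[
r=\min\{k\ge1:\,GF^{k-1}B\ne0\}
\]
is finite, which means that $y$ is not deterministic. Write
$GF^{r-1}B=\sigma e^\intercal$, with $\sigma>0$ and $|e|=1$.

The following lemma bounds a whole ball of likelihoods by one random variable.
It starts from the multiple integral expansion of the filter (see Ocone
\cite{Ocone}). We expand the transition semigroup in time, so that the sensor
function enters only through bounded deterministic coefficients.

\begin{lemma}\label{L5}
On some probability space, let $m$ be a Brownian motion and $X$ an independent
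continuous Markov process with $X_0=z_0$ and transition densities
$p_s(z,\cdot)$. Let $O\ni z_0$ be a Borel set and $V$ a constant such that
\begin{equation}
\|p_t(z,\cdot)-p_s(z,\cdot)\|_{L^1}\le V(t-s)s^{-3/2},\qquad z\in O,\quad 0<s<t\le T.
\label{tv}
\end{equation}
Then there is a $\sigma(m)$-measurable variable $\Psi$, with
$\|\Psi\|_{L^2}\le6\exp(CT(\mu^2+\mu^4V^2))$ for an absolute constant $C$, such
that every Borel function $g$ with $|g|\le\mu\one_O$ satisfies
\[
E\Big[\exp\Big(\int_0^Tg(X_t)\,dm_t-\frac12\int_0^Tg(X_t)^2dt\Big)\,\Big|\,m\Big]\le\Psi\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $\mathcal I_k$ be the iterated It\^o integral against $m$ over
$0<t_1<\dots<t_k\le T$, and put $s_i=t_i-t_{i-1}$, with $t_0=0$. On bounded
Borel functions on $O$, with the supremum norm, define
$\mathsf P_sf(z)=\int_Op_s(z,z')f(z')\,dz'$. Expanding the exponential and
averaging over $X$, we see that the conditional expectation is
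$1+\sum_{k\ge1}\mathcal I_k(f_k)$, where
\[
f_k=E\prod_{i=1}^kg(X_{t_i})=(\mathsf P_{s_1}g\,\mathsf P_{s_2}g\cdots\mathsf P_{s_k}g)(z_0).
\]

Let $\tau=T/n_0$, with an integer $n_0$ to be chosen. The intervals of level
$l\ge0$ are the intervals $J=((i-1)\delta,i\delta]\subset(0,T]$ with
$\delta=2^{-l}\tau$. Put $\mathsf P^{(l)}_s=\mathsf P_{i\delta}$ for $s\in J$.
By \eqref{tv}, for every $s\in(0,T]$,
\[
\mathsf P_s=\mathsf P_s^{(0)}+\sum_{l\ge1}(\mathsf P_s^{(l)}-\mathsf P_s^{(l-1)})
=\sum_J\one_J(s)\,\mathsf D_J,\qquad\|\mathsf D_J\|\le d_J,
\]
with absolute convergence. Here $d_J=1$ at level $0$, and
$d_J=\min(2,V\delta^{-1/2}i^{-3/2})$ at the higher levels. Consequently
\begin{equation}
f_k=\sum_{J_1,\dots,J_k}c_{J_1,\dots,J_k}(g)\prod_{i=1}^k\one_{J_i}(s_i),\qquad
|c_{J_1,\dots,J_k}(g)|\le\mu^k\prod_{i=1}^kd_{J_i}. \label{nuclear}
\end{equation}
Define, independently of $g$,
\[
\Psi=1+\sum_{k\ge1}\mu^k\sum_{J_1,\dots,J_k}d_{J_1}\cdots d_{J_k}
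\Big|\mathcal I_k\Big(\prod_i\one_{J_i}(s_i)\Big)\Big|.
\]
On the simplex we have $1\le e^{n_0}\prod_ie^{-s_i/\tau}$. The It\^o isometry
therefore gives
\[
\|\Psi\|_{L^2}\le e^{n_0}\sum_{k\ge0}(\mu\rho)^k,\qquad
\rho=\sum_Jd_J\Big(\int_Je^{-2s/\tau}ds\Big)^{1/2}.
\]

Level $0$ contributes at most $2\tau^{1/2}$ to $\rho$. At a higher level we use
\[
\sum_ie^{-(i-1)\delta/\tau}\le\frac{2\tau}{\delta},\qquad
\sum_id_J\le\int_0^\infty\min(2,V\delta^{-1/2}z^{-3/2})\,dz=CV^{2/3}\delta^{-1/3}.
\]
So this level contributes at most
$C\min(\tau\delta^{-1/2},V^{2/3}\delta^{1/6})$. These numbers decay
geometrically on both sides of $\delta=\tau^{3/2}/V$, and hence
\[
\rho\le C(\tau^{1/2}+V^{1/2}\tau^{1/4}).
\]
Take $n_0=\lceil C'T(\mu^2+\mu^4V^2)\rceil$, with $C'$ so large that
$\mu\rho\le1/2$. Then $\|\Psi\|_{L^2}\le2e^{n_0}$. The same estimate shows that
\eqref{nuclear} converges absolutely in $L^2$. It can thus be integrated term
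by term, which gives $1+\sum_k|\mathcal I_k(f_k)|\le\Psi$.
\end{proof}

Put
\[
Y^\vartheta=\int_0^T\vartheta(y_t)\,dm_t,\qquad
\Phi_\mu=\esssup_{\|\vartheta\|_\infty\le\mu}E[e^{Y^\vartheta}|\Z],\qquad
\omega=\mu\int_0^T|y_t|\,dt+\frac{\mu^2T}{2}.
\]
The variable $e^\omega$ has all moments, and
\begin{equation}
|\log L^\vartheta-Y^\vartheta|\le\omega\,\|\vartheta\|_\infty/\mu\qquad
\text{for }\|\vartheta\|_\infty\le\mu. \label{LY}
\end{equation}

\begin{lemma}\label{L6}
If $r=1$, then $\Phi_\mu<\infty$ a.s. for all $\mu$. If $r=2$, then
$\Phi_\mu<\infty$ a.s. for all sufficiently small $\mu$, and for all $\mu$ and
$k$,
\begin{equation}
\esssup_{\|\vartheta\|_\infty\le\mu}E[L^\vartheta\one_{\{\|x\|_T\le k\}}|\Z]<\infty\quad\text{a.s.}
\label{local}
\end{equation}
\end{lemma}

\begin{proof}
We have $dy^{(r-1)}_t=GF^rx_t\,dt+\sigma e^\intercal dW_t$. Put
$f_t=\sigma^{-1}(GF^rx_t)e$, and define $P^1$ by
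\[
\frac{dP^1}{dP^0}=\Lambda_1^{-1},\qquad
\Lambda_1=\exp\Big(\int_0^Tf^\intercal dW+\frac12\int_0^T|f|^2dt\Big).
\]
By (G1), Novikov's condition holds on short intervals, so $P^1$ is a
probability measure. Under it, $m$ is a Brownian motion independent of $W$, and
$(y^{(r-1)}-y_0^{(r-1)})/\sigma$ is a Brownian motion. By the Cauchy-Schwarz
inequality and (G1), $E^1\Lambda_1^{1+a}=E^0\Lambda_1^a<\infty$ for small
$a>0$. Lemma \ref{L1} and H\"older's inequality now give an exponent $p$,
independent of $\mu$, such that
\[
E[\xi|\Z]\le\Xi\,E^1[\xi^p|\Z]^{1/p},\qquad\xi\ge0.
\]
Since $pY^\vartheta=Y^{p\vartheta}$, it suffices to prove the bounds for
$e^{Y^\vartheta}$ under $P^1$. For \eqref{local}, note that $\omega$ is bounded
on $\{\|x\|_T\le k\}$.

If $r=1$, take $X=y$. Then
$\|\partial_sp_s(z,\cdot)\|_{L^1}\le C/s\le C\sqrt T s^{-3/2}$, and Lemma
\ref{L5} applies with $O=\mathbb{R}$.

If $r=2$, take $X=(y,\dot y)$. Started from $z$, it has at time $s$ the law of
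$(z_1+sz_2+s^{3/2}\zeta_1,\ z_2+s^{1/2}\zeta_2)$, for a fixed nondegenerate
Gaussian vector $\zeta$. Differentiating the density, we get
\[
\|\partial_sp_s(z,\cdot)\|_{L^1}\le C(|z_2|s^{-3/2}+s^{-1}).
\]
Fix an integer $k_0>|\dot y_0|$. For integers $k\ge k_0$, condition \eqref{tv}
holds on $O_k=\{|z_2|\le k\}$ with $V=Ck$. Apply Lemma \ref{L5} to
$g(z)=2\vartheta(z_1)\one_{O_k}(z)$. On $\{\|\dot y\|_T\le k\}$ we have
$\int g(X)\,dm=2Y^\vartheta$, so
\[
E^1[e^{2Y^\vartheta}\one_{\{\|\dot y\|_T\le k\}}|\Z]\le e^{2\mu^2T}\Psi_k,\qquad
E^1\Psi_k\le6e^{C(\mu^2+\mu^4k^2)}.
\]
This proves \eqref{local}, because $\dot y=GFx$. By the Cauchy-Schwarz
inequality,
\[
E^1[e^{Y^\vartheta}|\Z]\le e^{\mu^2T}\Big(\Psi_{k_0}^{1/2}
+\sum_{k>k_0}\Psi_k^{1/2}\,P^1(\|\dot y\|_T>k-1)^{1/2}\Big).
\]
The probabilities are at most $Ce^{-k^2/C}$. For small $\mu$ the right-hand
side has finite expectation, and it does not depend on $\vartheta$.
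\end{proof}

\begin{theorem}\label{T3}
Assume $r<\infty$. There is a nonrandom $\mu_c\in[0,\infty]$ with the following
properties.
\begin{itemize}
\item[(a)] If $0<\mu<\mu_c$, then $\Ecal(\|x\|_T|\Z)<\infty$ a.s., and there is
one a.s. finite variable $\Xi$ such that every Borel $\vartheta$ with
$\|\vartheta\|_\infty\le\mu$ satisfies
\[
|E_\vartheta[x_T|\Z]-\bar x_T|\le\Xi\,\|\vartheta\|_\infty\quad\text{a.s.}
\]
\item[(b)] If $\mu>\mu_c$, then $\Ecal(\|x\|_T|\Z)=\infty$ a.s.
\item[(c)] If $r=1$, then $\mu_c=\infty$.
\item[(d)] If $r=2$, then $0<\mu_c<\infty$, and $\Ecal(\pm y_T|\Z)=+\infty$
a.s. for all sufficiently large $\mu$.
\item[(e)] If $r\ge3$, then $\mu_c=0$. For every $\mu>0$ and every nonempty
open set $O\subset\mathbb{R}$, we have $\Ecal(\one_{\{y_T\in O\}}|\Z)=1$ and
$\Ecal(\pm y_T|\Z)=+\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the critical level.} Let $\mu_c(m)$ be the supremum of the
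rational $\mu\ge0$ with $\Phi_\mu(m)<\infty$. Each $\Phi_\mu$ is a supremum
over countably many $\vartheta$, and Cameron-Martin shifts preserve null sets.
Let $\phi$ be such a shift, let $0<\mu'<\mu$, and let
$\|\vartheta\|_\infty\le\mu'$. Replacing $m$ by $m+\phi$ multiplies
$\Lambda e^{Y^\vartheta}$ by
\[
\exp\int_0^T(y_t+\vartheta(y_t))\dot\phi_t\,dt\le\exp\big((\|y\|_T+\mu)\|\dot\phi\|_{L^1}\big),
\]
and this bound has all moments. By the Bayes formula and H\"older's inequality,
$\Phi_{\mu'}(m+\phi)\le\Xi\,\Phi_\mu(m)^{\mu'/\mu}$. Hence
$\mu_c(m+\phi)\ge\mu_c(m)$ a.s., and using $-\phi$ we get equality. By (G3),
$\mu_c$ is a.s. constant. Lemma \ref{L6} gives (c), and it gives $\mu_c>0$ when
$r=2$.

\emph{Step 2: proof of (a).} Let $t=\|\vartheta\|_\infty/\mu\in(0,1]$ and
$\chi=|Y^{\vartheta/t}|+\omega$. By \eqref{LY}, $|\log L^\vartheta|\le t\chi$.
Therefore
\[
L^\vartheta\le e^\chi,\qquad|L^\vartheta-1|\le te^\chi,\qquad
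E[L^\vartheta|\Z]^{-1}\le E[e^\chi|\Z].
\]
Choose $p>1$ with $p\mu<\mu_c$. Since
$E[e^{p|Y^{\vartheta/t}|}|\Z]\le2\Phi_{p\mu}$, H\"older's inequality gives
$E[(1+\|x\|_T)e^\chi|\Z]\le\Xi$. Hence $E_\vartheta[\|x\|_T|\Z]\le\Xi^2$, and
\[
|E_\vartheta[x_T|\Z]-\bar x_T|=\frac{|E[(L^\vartheta-1)(x_T-\bar x_T)|\Z]|}{E[L^\vartheta|\Z]}
\le t\,(1+|\bar x_T|)\,\Xi^2.
\]

\emph{Step 3: proof of (b) for $r=2$.} Take a rational $\mu'\in(\mu_c,\mu)$. By
\eqref{LY} and H\"older's inequality,
\[
\infty=\Phi_{\mu'}\le\Xi\Big(\esssup_{\|\vartheta\|_\infty\le\mu}E[L^\vartheta|\Z]\Big)^{\mu'/\mu}.
\]
Together with \eqref{local}, this shows that
$\Ecal(\one_{\{\|x\|_T>k\}}|\Z)=1$ for every $k$, which proves (b). For $r=1$
statement (b) is void, and for $r\ge3$ it will follow from (e).

\emph{Step 4: the signal as a clock.} Let $r\ge2$, $\epsilon\le T/2$,
$a\in\mathbb{R}$, $u>0$ and $\psi(t)=a+u(t-T)$. In the setting of Lemma
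\ref{L2}, put $\iota_t=i$ if $y_t\in\psi(I_i)$, and $\iota_t=0$ if there is no
such $i$. Every $\theta^s$ is then a calibration error bounded by $\mu$.
Moreover, for $z>0$,
\begin{equation}
A\supset\Big\{\sup_{[T-\epsilon,T]}|y-\psi|\le\frac{u\delta}{8}\Big\},\qquad
H\cap\{|y_T-a|>z\}\subset\Big\{\|\dot y\|_T\ge\frac z\epsilon-u\Big\}.
\label{AH}
\end{equation}

The centered process $y^0=y-Ey$ equals $\int_0^tk(t-s)\,dW_s$, where
$k(t)=Ge^{Ft}B$. The derivatives of $k$ at $0$ of order below $r-1$ vanish, and
$k^{(r-1)}(0)=\sigma e^\intercal$. Let $\phi$ be $\psi-Ey$ multiplied by a
fixed smooth cutoff which vanishes near $0$ and equals $1$ on $[T/2,T]$. The
Volterra equation
\[
\phi^{(r)}(t)=\sigma g(t)+\int_0^tk^{(r)}(t-s)e\,g(s)\,ds
\]
has a solution with $\|g\|_2^2\le C(1+a^2+u^2)$. Integrating $r$ times gives
$\phi(t)=\int_0^tk(t-s)e\,g(s)\,ds$. So (G2) and \eqref{AH} yield
\begin{equation}
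P(A)\ge e^{-C(1+a^2+u^2)}\,P\Big(\sup_{[T-\epsilon,T]}|y^0|\le\frac{u\delta}{8}\Big),
\label{tube}
\end{equation}
where $C$ does not depend on $\epsilon$, $N$, $a$, $u$ or $\mu$.

\emph{Step 5: proof of (e).} Fix $a\in\mathbb{R}$ and $z>0$, and let
$D=\{|y_T-a|>z\}$. For large $j$ take
\[
u=1,\qquad\epsilon=j^{-9},\qquad N=j^{11},\qquad\text{so that}\quad
\delta=j^{-20},\quad\ell=\mu j.
\]
With $t_0=T-\epsilon$, we have on the window
\[
y_t^0=Ge^{F(t-t_0)}(x_{t_0}-Ex_{t_0})+\int_{t_0}^tk(t-s)\,dW_s,
\]
and the two terms are independent. The first stays below $\delta/16$ in
absolute value with probability at least $\delta^n/C$, since $x_{t_0}-Ex_{t_0}$
is centered Gaussian with bounded covariance. Because $k(0)=k'(0)=0$, the
derivative of the second has $L^2$-norm $O(\epsilon^{3/2})$. Its supremum thus
has expectation $O(\epsilon^{5/2})=o(\delta)$. By \eqref{tube},
$P(A)\ge j^{-20n}/C$. By \eqref{AH} and (G1),
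$P(H\cap D)\le Ce^{-j^{18}/C}$. Hence \eqref{clock} holds for every $\mu>0$.
Since $a$ and $z$ are arbitrary, Lemma \ref{L2} gives both identities in (e).
By (a), $\mu_c=0$.

\emph{Step 6: end of the proof of (d).} Let $r=2$ and
$\mathbb W_t=\int_0^tW_s\,ds$. Two integrations by parts give
$y^0_t=k'(0)\mathbb W_t+\int_0^tk''(t-s)\mathbb W_s\,ds$. Thus
$\|y^0\|_T\le C\|\mathbb W\|_T$, and (G4) gives
$P(\|y^0\|_T\le\rho)\ge\exp(-C\rho^{-2/3})$ for small $\rho$. Fix
$\epsilon\le\min(1/4,T/2)$, let $N\to\infty$, and take
\[
u=\delta^{-1/4},\qquad a=\pm u,\qquad D=\{|y_T-a|>u/2\}.
\]
Then $u\delta=u^{-3}$ and $\ell=\mu\epsilon u^2$. By \eqref{tube}, \eqref{AH}
and (G1), for large $N$,
\[
P(A)\ge e^{-C_1u^2},\qquad
P(H\cap D)\le P\Big(\|\dot y\|_T\ge\frac{u}{4\epsilon}\Big)\le e^{-u^2/(C_2\epsilon^2)},
\]
where $C_1$ and $C_2$ do not depend on $\epsilon$ or $\mu$. Choose
$\epsilon=12qC_1/\mu$. If $\mu$ is large, then $\epsilon\le\min(1/4,T/2)$ and
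$24qC_1C_2\epsilon^2\le1$, so \eqref{clock} holds. Since
$\pm y_T\ge\frac u2(1-\one_D)-|G||x_T|\one_D$ and $u\to\infty$, Lemma \ref{L2}
gives $\Ecal(\pm y_T|\Z)=+\infty$. By (a), $\mu_c<\infty$.
\end{proof}

\noindent\textbf{Remark 3.3.} A heuristic count explains the three cases.
Matching signs at scale $\delta$ gains $\mu\delta^{-1/2}$ in log-likelihood.
Using $y$ as a clock which runs at speed $u$ costs
$u^2+(u\delta)^{-2/(2r-1)}$ in log-probability. The least cost is of order
$\delta^{-1/r}$, and it balances the gain exactly when $r=2$.
\medskip

\noindent\textbf{Remark 3.4.} For $r=2$ we have not computed $\mu_c$, and we do
not know whether the posterior means of $y_T$ become unbounded exactly at
$\mu_c$ or only at a higher level. The discontinuity of the functions in Step 4
is immaterial. Indeed, $y_t$ has a density for $t>0$, so $L^\vartheta$ is
continuous in $L^2(P)$ under bounded a.e. convergence of $\vartheta$. Hence
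$\Ecal$ is unchanged if $\vartheta$ is required to be smooth with compact
support.
\medskip

We end with the standard tracking models, in which the sensor measures a
position.

\begin{corollary}
Let $d=1$, $x=(y,\dot y,\dots,y^{(n-1)})^\intercal$ and $dy^{(n-1)}=dW$.
\begin{itemize}
\item[(i)] For a Brownian position ($n=1$), the posterior means of $y_T$ under
calibration errors are bounded for every $\mu$. Under all errors in
$\Theta_\mu$,
\[
\Eup(\pm y_T|\Z^N)\sim\Big(\frac{128}{\pi h}\Big)^{1/4}\sqrt\mu\,\arctan(\sinh T)\quad\text{a.s.}
\]
\item[(ii)] For a Brownian velocity ($n=2$), the posterior means of $y_T$ under
calibration errors are bounded for small $\mu$ and unbounded for large $\mu$.
\item[(iii)] For a Brownian acceleration ($n=3$), they are unbounded for every
$\mu>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $r=n$, so Theorem \ref{T3} applies. For $n=1$, equation \eqref{riccati}
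gives $\Pi_s=\tanh s$, which is concave, and
$\int_0^T(\cosh s)^{-1}ds=\arctan(\sinh T)$. Now apply Theorem \ref{T2}.
\end{proof}

\end{document}
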